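# ON THE EXCEPTIONAL SET BETWEEN RIEMANN AND PEANO DERIVATIVES OF CONTINUOUS VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We prove that, for continuous functions and Riemann differences of any order with rational nodes, the Marcinkiewicz–Zygmund theorem holds outside a σ-porous set. The result covers vector functions of several variables, needs only one-sided directional hypotheses, and compares the set-valued Peano and Riemann derivatives. In one variable and for arbitrary real nodes, we determine the differences whose exceptional set is countable for every continuous function. For all other differences it can have Hausdorff dimension one.

## 1. Riemann differences and the Marcinkiewicz–Zygmund theorem

Let $\Omega\subset\mathbb R^m$ be open and let $f:\Omega\to\mathbb R^n$. A *Riemann difference of order* $k\ge1$ is a finite sum
$$\Delta f(x;h)=\sum_i a_if(x+b_ih),\tag{1.1}$$
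whose nonzero real coefficients $a_i$ and distinct real *nodes* $b_i$ satisfy
$$\sum_i a_ib_i^j=0\quad(0\le j<k),\qquad \sum_i a_ib_i^k=k!.\tag{1.2}$$
There are at least $k+1$ nodes. The classical forward and symmetric differences have the nodes $0,1,\dots,k$ and $-k/2,-k/2+1,\dots,k/2$, respectively.

The function $f$ is *$k$ times Peano differentiable* at $x$ if $f(x+h)=P(h)+o(\|h\|^k)$ for some polynomial $P$. For $m=n=1$, the *exceptional set* $\mathcal E(f)$ consists of the points where $\Delta f(x;h)/h^k$ has a finite limit as $h\to0$ but $f$ is not $k$ times Peano differentiable. Two facts about this set are classical.

(i) If $f$ is measurable, then $\mathcal E(f)$ has measure zero. This is the theorem of Marcinkiewicz and Zygmund [12], extended to all differences (1.1) by Ash [1]. The first symmetric difference had been treated by Khintchine [9].

(ii) For the first symmetric difference and continuous $f$, the set $\mathcal E(f)$ is σ-porous (Belna, Evans, and Humke [3]). It can have Hausdorff dimension one (Zajíček [15]).

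Porosity is recalled in Definition 2.3. It is a much stronger restriction than having measure zero: a σ-porous set is of the first category and is null for every doubling measure.

*Example 1.1.* Let $\Delta f(x;h)=2f(x+2h)-3f(x+h)+f(x)$, a difference of order one. The function $f(t)=|t|^{\log_2(3/2)}$ satisfies $\Delta f(0;h)=0$ for all $h$, although it is not even Lipschitz at $0$.

*Example 1.2.* Measurability alone does not give σ-porosity. There is an additive subgroup of $\mathbb R$ that has measure zero and is of the second category [13]. Its indicator function is nowhere continuous, and its first symmetric difference vanishes at every point of the subgroup.

Implications between generalized derivatives at a single point are studied in [2, 6, 7]. For ordinary first-order directional derivatives, σ-porous exceptional sets are obtained in [16, 17]. In vector optimization, La Torre [10] introduced set-valued second Peano and Riemann derivatives. For $C^{1,1}$ functions and the forward difference, he proved that the first lies in the convex hull of the second at every point. We know of no version of (ii) for the classical differences of all orders.

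Theorem 4.2 provides one for every difference with rational nodes and every continuous $f:\Omega\to\mathbb R^n$. Outside a σ-porous set, bounded Riemann quotients in a second-category set of directions force a Taylor expansion with remainder $O(\|h\|^k)$, together with the inclusion of [10] at order $k$. Convergent quotients in such a set of directions force Peano differentiability. Theorem 5.2 treats arbitrary real nodes in one variable and gives a necessary and sufficient condition for $\mathcal E(f)$ to be countable for all continuous $f$. Section 6 derives optimality conditions. We leave open whether Theorem 4.2 holds for irrational nodes.

## 2. Generalized directional derivatives for continuous vector functions

From now on $f$ is continuous. We write $B(x,r)$ for closed balls, $B_r=B(0,r)$, and $\mathcal P$ for the space of polynomials $\mathbb R^m\to\mathbb R^n$ of degree less than $k$. By (1.2), $\Delta$ annihilates $\mathcal P$. When a set is defined by an inequality involving $f$, all arguments of $f$ are required to lie in $\Omega$.

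*Definition 2.1.* The *Riemann derivative* $f_R^{(k)}(x;d)$ is the set of cluster points of $\Delta f(x;td)/t^k$ as $t\downarrow0$. We call $f$ *Riemann bounded* at $x$ if the directions $d$ with
$$\limsup_{t\downarrow0}\|\Delta f(x;td)\|/t^k<\infty$$
form a set of the second category in $\mathbb R^m$. No uniformity in $d$ is required.

*Definition 2.2.* We call $f$ *Peano bounded* at $x$ if $f(x+h)=P_x(h)+O(\|h\|^k)$ for some $P_x\in\mathcal P$, which is then unique. In this case the *Peano derivative* $f_P^{(k)}(x;d)$ is the set of cluster points of
$$k!\,\frac{f(x+td)-P_x(td)}{t^k},\qquad t\downarrow0.\tag{2.1}$$

For $k=2$ and the forward difference, these are the derivatives of [10].

*Definition 2.3.* A set $A\subset\mathbb R^m$ is *porous at* $x$ if there are $c>0$ and points $z_j\to x$, $z_j\ne x$, such that the balls $B(z_j,c\|z_j-x\|)$ miss $A$. It is *porous* if it is porous at each of its points, and *σ-porous* if it is a countable union of porous sets.

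Let $A^*$ denote the set of points of $A$ at which $A$ is not porous. Then $A\setminus A^*$ is porous, and
$$\operatorname{dist}(x+ry,A)=o(r)\quad(r\downarrow0)\qquad\text{for all }x\in A^*,\ y\in\mathbb R^m.\tag{2.2}$$

## 3. Preliminary properties

The classical proofs work at density points, where a set contains exact arithmetic patterns. Property (2.2) supplies only approximate patterns, and continuity alone does not control the resulting errors at the order $r^k$. We therefore construct an identity between translations that remains useful when the translations are perturbed. It yields a Hölder estimate at points of nonporosity.

In this section the nodes are rational. Fix a ball $B=B(e_0,\varepsilon_0)$ and $N\in\mathbb N$, and put
$$E=E(B,N)=\{x:\ \|\Delta f(x;td)\|\le Nt^k\text{ for }d\in B,\ 0<t\le1/N\}.\tag{3.1}$$
Choose a positive integer $q$ such that $c_i=q/b_i$ is an integer for every nonzero node. Let $c=\max|c_i|$ and $D=2c+1$. There are at most $D$ nodes, so $D\ge\max\{3,k+1\}$.

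For a Laurent polynomial $\nu(z)=\sum_\kappa\nu_\kappa z^\kappa$ in $M$ variables and $p=(p_1,\dots,p_M)\in(\mathbb R^m)^M$, write
$$\nu[p]g(y)=\sum_\kappa\nu_\kappa\, g(y+\kappa\cdot p),\qquad \kappa\cdot p=\sum_j\kappa_jp_j.$$
The letter $J$ ranges over the $D$-element subsets of $\{1,\dots,M\}$, and
$$V_J(z)=\prod_{j,l\in J,\ j<l}(z_l-z_j).$$

**LEMMA 3.1.** *Let $x\in E^*$, $p\in(\mathbb R^m)^M$, and $R>0$. There are a constant $C$ and points $p(r)\to p$ $(r\downarrow0)$ such that, for all small $r$, all $J$, and all $P\in\mathcal P$, the function $g_r(y)=(f-P)(x+ry)$ satisfies*
$$\|V_J[p(r)]g_r(y)\|\le Cr^k,\qquad\|y\|\le R.\tag{3.2}$$

*Proof.* The operator $V_J[p(r)]$ is a product of at least $k$ first differences, so we may take $P=0$. Fix a nonzero node $b$, with coefficient $a$. Let $\Lambda>0$ be a constant to be chosen, and put $o=x-b\Lambda re_0$. By (2.2) there are points
$$x_j=o+r(q/b)p_j(r)\in E,\qquad p_j(r)\to p_j.$$
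For $b_i\ne0$ let $\varphi_i(w)=a_if(o+rb_iw)$, and let $T_j$ be translation by $p_j(r)/b$. Then
$$\sum_{b_i\ne0}T_j^{c_i}\varphi_i(w)=\Delta f(x_j;rw)+\gamma_j,$$
where the constant $\gamma_j$ accounts for a possible zero node.

Apply $T_j^c$ and let $j$ run over $J$. This gives a linear system with the Vandermonde matrix $(T_j^l)_{j\in J,\,0\le l<D}$, whose entries commute. The unknowns corresponding to missing exponents are zero. For the function $\varphi$ belonging to the node $b$, Cramer's rule gives
$$V_J(T)\varphi=\sum_{j\in J}C_j(T)T_j^c\,\Delta f(x_j;r\,\cdot).\tag{3.3}$$
The constants $\gamma_j$ disappear because the cofactors $C_j$, being minors of size $D-1\ge2$, vanish at $(1,\dots,1)$.

Evaluate (3.3) at $w=\Lambda e_0+y/b$. The left side is $aV_J[p(r)]g_r(y)$. The right side is a combination, with fixed coefficients, of values $\Delta f(x_j;r(\Lambda e_0+w'))$. For small $r$ we have $\|w'\|\le C'$, with $C'$ independent of $\Lambda$. Take $\Lambda\ge C'/\varepsilon_0$. By (3.1), each of these values has norm at most $N(\Lambda r)^k$. □

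**LEMMA 3.2.** *There are an integer $M$, real numbers $p_1,\dots,p_M$, and real Laurent polynomials $\mu,\nu_J$ such that*
$$1=\mu+\sum_J\nu_JV_J,\qquad |\mu|_*:=\sum_\kappa|\mu_\kappa|\,|1+\kappa\cdot p|^{1/2}<\tfrac14.\tag{3.4}$$

*Proof.* Let $Z$ be the common zero set of the $V_J$ on the torus $\mathbb T^M$. It consists of the points with at most $D-1$ distinct coordinates.

It suffices to find $\mu\in C^\infty(\mathbb T^M)$ that equals $1$ near $Z$ and whose Fourier coefficients satisfy $|\mu|_*<1/4$. Indeed, the functions $\nu_J=(1-\mu)\overline{V_J}/\sum_{J'}|V_{J'}|^2$ are then smooth and satisfy the identity in (3.4). We replace them by long partial sums of their Fourier series, redefine $\mu$ by the identity, and take real parts of all coefficients.

*Construction.* Let $0<\rho<1/4$, $L=D^2$, and $M=LD$. Arrange the variables in $L$ blocks $z_{l,1},\dots,z_{l,D}$ and put $p_{l,j}=j\delta_l$. Choose the positive numbers $\delta_l$ so that $1/\delta_1$ is an integer multiple of $D!$ and
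$$D\delta_1\le\rho,\qquad 3D\delta_{l+1}/\rho<\rho\delta_l.\tag{3.5}$$
A *selection* $\sigma$ is a choice of one pair $j<j'$ in each block. Given $\sigma$, define
$$u_l=(j'-j)\delta_l,\qquad w_l=z_{l,j'}/z_{l,j}=e^{iu_l\xi_l},\qquad u_l\xi_l\in(-\pi,\pi].$$
Fix a smooth function $\psi$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Set
$$\chi_\sigma=\psi(\rho\xi_1)\prod_{l=2}^L\psi\Big(\frac{\xi_l-\xi_1}{\rho}\Big),\qquad\omega_\sigma=\psi\Big(\frac{\xi_1}{4\rho}\Big),\qquad\tau_\sigma=w_1^{-1/u_1}.$$
On the support of $\chi_\sigma$ we have $|\xi_l|\le3/\rho$, hence $|u_l\xi_l|\le3<\pi$. Thus $\chi_\sigma$ is smooth on the torus, and likewise $\omega_\sigma$. The function $\tau_\sigma$ is a monomial $z^\kappa$ with $\kappa\cdot p=-1$. We need two properties.

(a) *Near each point of $Z$, some $\chi_\sigma$ equals $1$.* At such a point every block has two equal coordinates. Selecting them gives $\xi_l=0$ for all $l$.

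(b) *Each $\chi_\sigma(1-\omega_\sigma)$ vanishes near $Z$.* Suppose that a point of $Z\cap\operatorname{supp}\chi_\sigma$ has $|\xi_1|\ge3\rho$. Then $\rho\le|\xi_l|\le3/\rho$ for all $l$, so $|u_l\xi_l|\in[\rho\delta_l,3D\delta_l/\rho]$. These intervals are disjoint by (3.5), and so $w_1,\dots,w_L$ are distinct. But the coordinates of a point of $Z$ have at most $(D-1)^2<L$ distinct quotients. Hence $|\xi_1|<3\rho$ on $Z\cap\operatorname{supp}\chi_\sigma$, which proves (b).

Order the selections and put
$$\beta_\sigma=\chi_\sigma\prod_{\sigma'<\sigma}(1-\chi_{\sigma'}),\qquad\mu=\sum_\sigma\beta_\sigma\big(\tau_\sigma+(1-\tau_\sigma)\omega_\sigma\big).$$
By (b) and (a), near $Z$ we have $\mu=\sum_\sigma\beta_\sigma=1-\prod_\sigma(1-\chi_\sigma)=1$.

*Estimate.* The constants below depend only on $D$ and $\psi$. Let $\hat\psi(s)=(2\pi)^{-1}\int\psi(\xi)e^{-is\xi}d\xi$. With $s_l=n_lu_l$, the coefficient of $\prod_l w_l^{n_l}$ in $\chi_\sigma$ is
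$$\frac{u_1}{\rho}\,\hat\psi\Big(\frac{s_1+\dots+s_L}{\rho}\Big)\prod_{l=2}^L\rho u_l\,\hat\psi(\rho s_l),$$
and this monomial has $\kappa\cdot p=s_1+\dots+s_L$. Consider the submultiplicative norm
$$|\nu|_\rho=\sum_\kappa|\nu_\kappa|\,(1+|\kappa\cdot p|/\rho)^{1/2}.$$
The function $\hat\psi$ decreases rapidly, $u_1/\rho\le1$, and $\rho u_l\le1$. Summing first over $n_1$, we obtain $|\chi_\sigma|_\rho\le C$. The number of selections depends only on $D$, so $|\beta_\sigma|_\rho\le C$ as well. Therefore
$$|\beta_\sigma\tau_\sigma|_*=\sum_\kappa|(\beta_\sigma)_\kappa|\,|\kappa\cdot p|^{1/2}\le C\rho^{1/2}.$$

The coefficient of $w_1^{n_1}$ in $(1-\tau_\sigma)\omega_\sigma$ is
$$4\rho u_1\big[\hat\psi(4\rho s_1)-\hat\psi(4\rho(s_1+1))\big].$$
Its modulus is at most $C\rho^2u_1(1+\rho|s_1|)^{-3}$. The sum of these moduli with the weights $(1+|s_1|)^{1/2}$ is thus at most $C\rho^{1/2}$. Since $|1+s+s'|\le(1+|s|)(1+|s'|)$, it follows that $|\beta_\sigma(1-\tau_\sigma)\omega_\sigma|_*\le C\rho^{1/2}$. Hence $|\mu|_*\le C\rho^{1/2}$, and we take $\rho$ small. □

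For $N'\in\mathbb N$, let $F(N')$ be the set of points $x$ such that
$$\|g(y)-g(x)\|\le N'\Big(\frac{\|y-x\|}{r}\Big)^{1/2}\Big(\sup_{B(x,r)}\|g\|+r^k\Big)\tag{3.6}$$
whenever $g=f-P$, $P\in\mathcal P$, $0<r\le1/N'$, and $y\in B(x,r)$.

**PROPOSITION 3.3.** *Every point of $E^*$ belongs to some $F(N')$.*

*Proof.* Assume that the point is $0$. Choose $C_0=C_0(m)$ such that the averages of any function over two balls of radius $\rho/2$, with centers at distance $\delta$, differ by at most $C_0\delta/\rho$ times its supremum norm on their union. Fix $\theta\in(0,1/2]$ with $C_0\theta^{1/2}\le1/2$.

Take $p,\mu,\nu_J$ from Lemma 3.2. Evaluating (3.4) at $(1,\dots,1)$ gives $\sum\mu_\kappa=1$. There is $\varepsilon>0$ such that
$$\sum_\kappa|\mu_\kappa|\,\|e'+\kappa\cdot p'\|^{1/2}\le\tfrac12$$
whenever $\|e'-e\|\le\varepsilon$ and $\max_j\|p_j'-p_je\|\le\varepsilon$ for some unit vector $e$. Let $\Lambda\ge1$ bound all such $\|e'+\kappa\cdot p'\|$ for the exponents $\kappa$ occurring in $\mu$ or in some $\nu_J$. Apply Lemma 3.1, with $R=\Lambda+1/\theta$, to $(p_1e,\dots,p_Me)$ for each $e$ in a finite $\varepsilon$-net of the unit sphere.

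Given a small $y\ne0$, put $t=\|y\|$ and choose $e$ in the net within $\varepsilon$ of $y/t$. Let $p'$ be the configuration supplied by Lemma 3.1 at the scale $t$, and set $y_\kappa=y+t\kappa\cdot p'$ for the exponents of $\mu$. Apply the identity (3.4) to $g(t\,\cdot)$ at $(y+w)/t$, where $g=f-P$. We obtain $r_0,C_1>0$, independent of $P$, such that for $0<\|y\|\le r_0$
$$\|y_\kappa\|\le\Lambda\|y\|,\qquad\sum_\kappa|\mu_\kappa|\,\|y_\kappa\|^{1/2}\le\tfrac12\|y\|^{1/2},\tag{3.7}$$
$$\Big\|g(y+w)-\sum_\kappa\mu_\kappa g(y_\kappa+w)\Big\|\le C_1\|y\|^k\qquad(\|w\|\le\|y\|/\theta).\tag{3.8}$$
Fix $r\le r_0$ and replace $g$ by $g(r\,\cdot)/(\sup_{B_r}\|g\|+r^k)$. Then $\|g\|\le1$ on $B_1$, and (3.7), (3.8) hold for $0<\|y\|\le1$ with the same constants.

The Hölder quotient of $g$ is not yet known to be finite, so we regularize. Let $\pi_\rho$ be the law of $\rho\sum_{i\ge1}2^{-i}U_i$, where the $U_i$ are independent and uniform on $B_1$. This measure is supported in $B_\rho$. Put $g^\rho(y)=\int g(y+w)\,d\pi_\rho(w)$. Then $g^\rho(y)$ is the average of $g^{\rho/2}$ over $B(y,\rho/2)$. For $0<\rho\le1/4$ let
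$$H(\rho)=\sup_{0<\|y\|\le1/2}\frac{\|g^\rho(y)-g^\rho(0)\|}{\|y\|^{1/2}}.$$
The numerator is at most $\min\{2,C_0\|y\|/\rho\}$, so
$$H(\rho)\le(2C_0/\rho)^{1/2}.\tag{3.9}$$
We now estimate the quotient in three ranges.

- If $\|y\|\le\theta\rho$, compare the two averages of $g^{\rho/2}-g^{\rho/2}(0)$. The numerator is at most $C_0(\|y\|/\rho)\rho^{1/2}H(\rho/2)$, so the quotient is at most $H(\rho/2)/2$.
- If $\theta\rho\le\|y\|\le1/(2\Lambda)$, integrate (3.8) against $\pi_\rho$. By (3.7) and $\sum\mu_\kappa=1$, the quotient is at most $H(\rho)/2+C_1$.
- If $\|y\|\ge1/(2\Lambda)$, the quotient is at most $2(2\Lambda)^{1/2}$.

Hence $H(\rho)\le\max\{H(\rho/2)/2,C_2\}$, where $C_2=\max\{2C_1,2(2\Lambda)^{1/2}\}$. Iteration gives $H(\rho)\le\max\{2^{-i}H(2^{-i}\rho),C_2\}$, and the first term tends to zero by (3.9). Thus $H(\rho)\le C_2$. Since $g$ is continuous, letting $\rho\downarrow0$ gives (3.6). □

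## 4. Peano and Riemann derivatives outside a σ-porous set

A second use of nonporosity turns the Hölder estimate into compactness.

**LEMMA 4.1.** *Let $x\in F(N)^*$, $r_j\downarrow0$, $\lambda_j\ge1$, and $P_j\in\mathcal P$. Suppose that the functions*
$$G_j(y)=\frac{f(x+r_jy)-P_j(r_jy)}{\lambda_jr_j^k}$$
*satisfy $\limsup_j\sup_{B_R}\|G_j\|<\infty$ for every $R$. Then a subsequence converges locally uniformly on $\mathbb R^m$.*

*Proof.* Fix $y$. By (2.2) there are $y_j\to y$ with $x+r_jy_j\in F(N)$. Applying (3.6) at these points with $r=r_j$, we obtain
$$\|G_j(y')-G_j(y_j)\|\le C\|y'-y_j\|^{1/2},\qquad y'\in B(y_j,1),$$
for large $j$. Hence the sequence is equicontinuous at $y$, and the Arzelà–Ascoli theorem applies. □

**THEOREM 4.2.** *Let $\Delta$ be a Riemann difference of order $k$ with rational nodes, and let $f:\Omega\to\mathbb R^n$ be continuous. There is a σ-porous set $S\subset\Omega$ such that the following hold at every $x\in\Omega\setminus S$ at which $f$ is Riemann bounded.*

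(i) *The function $f$ is Peano bounded at $x$.*

(ii) *For every $d\in\mathbb R^m$, the sets $f_P^{(k)}(x;d)$ and $f_R^{(k)}(x;d)$ are nonempty and compact. The first does not change if $d$ in (2.1) is replaced by directions tending to $d$.*

(iii) *For every $d\in\mathbb R^m$,*
$$f_P^{(k)}(x;d)\subset\operatorname{conv}f_R^{(k)}(x;d).\tag{4.1}$$
*If $\Delta$ has exactly $k+1$ nodes, the two sets have the same convex hull.*

(iv) *If $f_R^{(k)}(x;d)$ is a singleton for a second-category set of directions $d$, then $f$ is $k$ times Peano differentiable at $x$.*

*Proof.* Let $S$ be the union of the porous sets $A\setminus A^*$, where $A$ runs over the following countable family. Here $N\in\mathbb N$, the ball $B$ has rational center and radius, and $d\in\mathbb Q^m$, $\zeta\in\mathbb Q^n$, $\gamma\in\mathbb Q$.

- The sets $E(B,N)$ and $F(N)$.
- The sets $E_R(d,\zeta,\gamma,N)$ of points $z$ with $\zeta\cdot\Delta f(z;td)\le\gamma t^k$ for $0<t\le1/N$.
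- The sets $E_P(d,\zeta,\gamma,N)$ of points $z$ at which $f$ is Peano bounded and
$$\|f(z+h)-P_z(h)\|\le N\|h\|^k,\qquad k!\,\zeta\cdot\big(f(z+td)-P_z(td)\big)\le\gamma t^k\tag{4.2}$$
for $\|h\|\le1/N$ and $0<t\le1/N$.

Let $x\notin S$ be a point of Riemann boundedness. For large $N$, the directions $d\in B_{\sqrt N}$ with $\|\Delta f(x;td)\|\le Nt^k$ for $0<t\le1/N$ form a closed set. The union of these sets is of the second category, so one of them contains a rational ball $B$. Thus $x\in E(B,N)$, and hence $x\in E(B,N)^*$. By Proposition 3.3 and the definition of $S$, also $x\in F(N')^*$ for some $N'$. So Lemma 4.1 applies at $x$.

Below, $G^\varepsilon$ denotes the convolution of $G$ with a standard mollifier at the scale $\varepsilon$.

*Proof of (i).* We combine Campanato's polynomial approximation [4] with a rescaling argument of the kind used in [14]. Fix $r_0$ with $B(x,r_0)\subset\Omega$. For $0<r\le r_0$ put
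$$\lambda(r)=r^{-k}\min_{P\in\mathcal P}\sup_{B_r}\|f(x+\cdot)-P\|,$$
and let $P^r$ be a minimizer. The function $\lambda$ is continuous.

Suppose that $\lambda\le\lambda_0$ on $[r,R]$. For $r\le s\le s'\le\min\{2s,R\}$, the polynomial $P^s-P^{s'}$ is bounded by $C\lambda_0s^k$ on $B_s$. Its degree is less than $k$, so it is bounded by $C\lambda_0sR^{k-1}$ on $B_R$. Summing over $s=2^ir$ gives
$$\sup_{B_R}\|f(x+\cdot)-P^r\|\le C\lambda_0R^k.\tag{4.3}$$
If $\lambda$ is bounded, any cluster point of $P^r$ as $r\downarrow0$ therefore serves as $P_x$.

Suppose that $\lambda$ is unbounded. Choose $r_j\downarrow0$ with $\lambda_j:=\lambda(r_j)=\max_{[r_j,r_0]}\lambda\to\infty$, and take $P_j=P^{r_j}$ in Lemma 4.1. Its hypothesis holds by (4.3), so we may assume that $G_j\to G$ locally uniformly. The uniform distance on $B_1$ from $G$ to $\mathcal P$ equals $1$.

Given $y$, choose $y_j\to y$ with $x+r_jy_j\in E(B,N)$. For $d\in B$, $t>0$, and large $j$, we have $\|\Delta G_j(y_j;td)\|\le Nt^k/\lambda_j$. Hence $\Delta G(y;td)=0$. The same holds for $G^\varepsilon$. Dividing by $t^k$ and letting $t\downarrow0$ gives $\partial_d^kG^\varepsilon=0$ for all $d\in B$. Thus $G^\varepsilon\in\mathcal P$, and so $G\in\mathcal P$, a contradiction.

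*Proof of (ii).* Put $G_t(y)=(f(x+ty)-P_x(ty))/t^k$. By (i) and Lemma 4.1, every sequence $G_{t_j}$ with $t_j\downarrow0$ has a locally uniformly convergent subsequence. The set $\mathcal G$ of all limits is therefore nonempty and compact for locally uniform convergence. Its members satisfy $\|G(y)\|\le C\|y\|^k$, and
$$f_P^{(k)}(x;d)=\{k!\,G(d):G\in\mathcal G\},\qquad f_R^{(k)}(x;d)=\{\Delta G(0;d):G\in\mathcal G\}.$$
This proves (ii). It also shows that the support functions $s_P(\zeta,d)$ and $s_R(\zeta,d)$ of these two sets are continuous in $(\zeta,d)$.

*Proof of (iii).* Let $d,\zeta,\gamma$ be rational with $\gamma>s_R(\zeta,d)$. Then $x\in E_R(d,\zeta,\gamma,N)^*$ for some $N$. Approximating an arbitrary center $y$ by means of (2.2), as above, we get $\zeta\cdot\Delta G(y;td)\le\gamma t^k$ for all $G\in\mathcal G$ and $t>0$. Mollify, then let $t\downarrow0$ and $\gamma\downarrow s_R(\zeta,d)$. This gives
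$$\zeta\cdot\partial_d^kG^\varepsilon(y)\le s_R(\zeta,d),\tag{4.4}$$
which extends to all $\zeta$ and $d$ by continuity. Since $\|G(y)\|\le C\|y\|^k$, the derivatives of $G^\varepsilon$ of order $l<k$ at $0$ are $O(\varepsilon^{k-l})$. Taylor's formula yields
$$k!\,G(d)=\lim_{\varepsilon\downarrow0}\int_0^1k(1-t)^{k-1}\,\partial_d^kG^\varepsilon(td)\,dt.\tag{4.5}$$
Hence $s_P\le s_R$, which is (4.1).

Now suppose that there are $k+1$ nodes, and let $d,\zeta,\gamma$ be rational with $\gamma>s_P(\zeta,d)$. Then $x\in E_P(d,\zeta,\gamma,N)^*$ for some $N$. Let $G_{t_j}\to G$. Given $y$, choose $y_j\to y$ with $x+t_jy_j\in E_P(d,\zeta,\gamma,N)$. The Peano polynomials of $G_{t_j}$ at $y_j$ are bounded, by the first inequality in (4.2). Passing to a subsequence, we find $\Pi_y\in\mathcal P$ with
$$\|G(y+h)-\Pi_y(h)\|\le N\|h\|^k,\qquad k!\,\zeta\cdot\big(G(y+td)-\Pi_y(td)\big)\le\gamma t^k$$
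for all $h$ and all $t>0$.

The polynomial $\Pi_y$ is uniquely determined by the first inequality and is locally bounded in $y$, so it depends continuously on $y$. Averaging in $y$ gives the same inequalities for $G^\varepsilon$ and its Taylor polynomials. Therefore $\zeta\cdot\partial_d^kG^\varepsilon\le\gamma$.

With $k+1$ nodes, $\zeta\cdot\Delta G^\varepsilon(0;d)$ is $k!$ times a divided difference of $t\mapsto\zeta\cdot G^\varepsilon(td)$. It thus equals a value of the $k$th derivative of this function, and is at most $\gamma$. Consequently $s_R\le s_P$, first for rational arguments and then for all.

*Proof of (iv).* If $f_R^{(k)}(x;d)=\{l(d)\}$, then (4.4) gives $\partial_d^kG^\varepsilon(y)=l(d)$ for all $G$, $\varepsilon$, and $y$. Polynomials that agree on a set of the second category are equal. So the polynomial $Q(d)=\partial_d^kG^\varepsilon(y)$ does not depend on $G$, $\varepsilon$, or $y$. By (4.5), $\mathcal G=\{Q/k!\}$. Hence $G_t\to Q/k!$ uniformly on the unit sphere, which means that
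$$f(x+h)=P_x(h)+Q(h)/k!+o(\|h\|^k).\qquad\square$$

**COROLLARY 4.3.** *Let $m=n=1$ and let the nodes be rational. Then $\mathcal E(f)$ is σ-porous for every continuous $f$. In particular, this holds for the forward and symmetric Riemann derivatives of all orders.*

**COROLLARY 4.4.** *Let $f:\Omega\to\mathbb R^n$ be continuous. For every $x$ outside a σ-porous set, if $t\mapsto f(x+td)$ equals a polynomial plus $o(t^k)$ as $t\downarrow0$ for a second-category set of directions $d$, then $f$ is $k$ times Peano differentiable at $x$.*

*Proof.* Apply Theorem 4.2(iv) to the forward difference. □

## 5. Countable exceptional sets

In this section $m=n=1$ and the nodes are arbitrary real numbers. With $\epsilon$ taken modulo $2$, define
$$A_\epsilon(s)=\sum_{b_i\ne0}a_i(\operatorname{sgn}b_i)^\epsilon|b_i|^s,\qquad s\in\mathbb C.$$
For geometric nodes, these functions correspond to the characteristic polynomials of [6].

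We use a multiplicative form of the Carleman transform from the theory of mean periodic functions [8]. If $W$ is continuous on $(0,\infty)$ and $W(t)=O(t^{-c})$ at $0$, put
$$\widetilde W(s)=\int_0^1W(t)t^{-s-1}dt,\qquad\operatorname{Re}s<-c.$$
For $\psi\in C_c^\infty(0,\infty)$, put $\psi^\sharp(s)=\int_0^\infty\psi(t)t^sdt$. Write $\equiv$ for equality modulo entire functions of exponential type. In this sense, the functions of $R$ given by $W(bR)$ with $b>0$, by $\int W(Rt)\psi(t)dt$, and by $R^{-p}W(R)$ have the transforms
$$b^s\widetilde W(s),\qquad\psi^\sharp(s)\widetilde W(s),\qquad\widetilde W(s+p).\tag{5.1}$$

**LEMMA 5.1.** *Suppose that $\widetilde W$ extends to a quotient of entire functions of exponential type and has finitely many poles $s_j$. Then $W(t)=\sum_jt^{s_j}\pi_j(\log t)$ for small $t$, where $\pi_j$ is a nonzero polynomial whose degree is one less than the order of the pole.*

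*Proof.* The transform of $t^{s_0}(\log t)^l$ is $-l!/(s-s_0)^{l+1}$. After subtracting such terms, we may assume that $\widetilde W$ is entire. By Lindelöf's theorem, an entire quotient of functions of exponential type is of exponential type [11]. On a vertical line far to the left, $\widetilde W$ is the Fourier transform of an $L^2$ function of $\log t$. This function has compact support by the Paley–Wiener theorem, so $W$ vanishes near $0$. □

**THEOREM 5.2.** *Let $\Delta$ be a Riemann difference of order $k$ with real nodes, and consider the condition*
$$\inf_{\tau\in\mathbb R}|A_\epsilon(k+i\tau)|>0\qquad\text{for }\epsilon=0\text{ and }\epsilon=1.\tag{5.2}$$

(i) *If (5.2) holds, then $\mathcal E(f)$ is countable for every continuous real function $f$ on an open subset of $\mathbb R$.*

(ii) *If (5.2) fails, there is $f\in C^{k-1}(\mathbb R)$ such that $\mathcal E(f)$ contains a compact set of Hausdorff dimension one.*

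*Proof of (i).* The statement is local, so let $f$ have compact support in $\mathbb R$. Then $\mathcal E(f)$ is covered by the sets
$$E_N=\{x:|\Delta f(x;h)|\le N|h|^k\text{ for all }h\},$$
each of which has countably many isolated points. It suffices to prove Peano differentiability at a nonisolated point of $E_N$ where the Riemann limit exists. Let this point be $0$. Subtracting a smooth function of compact support and enlarging $N$, we may assume that $f(0)=0$ and $\Delta f(0;h)=o(|h|^k)$.

*Step 1: reduction to an exact solution.* Let $Lu(h)=\sum_{b_i\ne0}a_iu(b_ih)$. Regard $L$ as an element of the commutative Banach algebra of operators $u\mapsto\sum_{\gamma\ne0}\alpha_\gamma u(\gamma\,\cdot)$, with norm $\sum|\alpha_\gamma||\gamma|^k$. The characters of this algebra are $\sum\alpha_\gamma|\gamma|^k\chi(\gamma)$, where $\chi$ is a unimodular character of the discrete group $\mathbb R\setminus\{0\}$. By Kronecker's theorem, $\chi$ can be approximated on any finite set by $(\operatorname{sgn}\gamma)^\epsilon|\gamma|^{i\tau}$. So (5.2) and Gelfand's theorem show that $L$ is invertible.

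The algebra acts on the continuous functions bounded by a multiple of $|h|^k$, and $Lf$ is one of them. Put $v=L^{-1}(Lf)$ and $u=f-v$. Then $|v(t)|\le C|t|^k$, and $v(t)=o(|t|^k)$ at $0$ by dominated convergence. Moreover, $Lu=0$ and
$$|\Delta u(x;h)|\le C(|x|+|h|)^k,\qquad x\in E_N.\tag{5.3}$$
It remains to show that $u$ is a polynomial near $0$.

Let $u_0,u_1$ be the even and odd parts of $u$, and put $U_\epsilon=\widetilde{u_\epsilon}$. Integrating $Lu_\epsilon=0$ against $t^{-s-1}$ over $(0,1)$ gives
$$A_\epsilon(s)U_\epsilon(s)=-\sum_{b_i\ne0}a_i(\operatorname{sgn}b_i)^\epsilon|b_i|^s\int_1^{|b_i|}u_\epsilon(t)t^{-s-1}dt.\tag{5.4}$$
The right side is entire of exponential type, so $U_\epsilon$ extends meromorphically. Integration over $(1,\infty)$ shows in the same way that $U_\epsilon(s)=-\int_1^\infty u_\epsilon(t)t^{-s-1}dt$ for $\operatorname{Re}s>k$. Together with (5.2), this places all poles in $\operatorname{Re}s<k$.

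*Step 2: every pole is simple and lies at a nonnegative integer.* Suppose that $U_\epsilon$ has a pole $s_0$ not of this kind. The zeros of the nonzero exponential sums $A_0,A_1$ lie in a vertical strip. Choose an integer $J>0$ such that $s_1=s_0-J$ satisfies $s_1A_0(s_1)A_1(s_1)\ne0$, and put $\epsilon'=\epsilon+J$. Then choose $\eta\in(0,1)$ and an integer $K$ with
$$\eta J+(1-\eta)\operatorname{Re}s_0<(1-\eta)k,\qquad K>\max\{J,k/\eta\}.\tag{5.5}$$
Take $\varphi\in C_c^\infty(0,\infty)$ with $\varphi^\sharp(s_1)\ne0$. By the Paley–Wiener theorem there is a complex-valued $\psi\in C_c^\infty(0,\infty)$ with
$$\psi^\sharp(s)=\frac{s\,\varphi^\sharp(s)}{(s-s_1)^\nu}\prod_{p=0}^{K-1}A_{\epsilon'+p}(s+p),$$
where $\nu$ is the order of the zero of the product at $s_1$. Thus $\psi^\sharp(s_1)\ne0$ and $\psi^\sharp(0)=0$. Extend $\psi$ to $\mathbb R$ with parity $\epsilon'$. Then $\int\psi=0$.

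For $|x|\le R\le1$, Taylor's formula for $\psi$ gives
$$\begin{aligned}\int\Delta u(x;Rt)\psi(t)dt&=\sum_{b_i\ne0}a_i\int u(b_iRt)\,\psi\Big(t-\frac{x}{b_iR}\Big)dt\\&=\sum_{p=0}^{K-1}x^pW_p(R)+O\big((|x|/R)^K\big),\end{aligned}\tag{5.6}$$
where
$$W_p(R)=\frac1{p!}\sum_{b_i\ne0}a_i(-b_iR)^{-p}\int u(b_iRt)\psi^{(p)}(t)dt.$$
Integration by parts gives $(\psi^{(p)})^\sharp(s+p)=(-1)^p(s+1)\cdots(s+p)\psi^\sharp(s)$. Hence, by (5.1),
$$\widetilde W_p(s)\equiv2\binom{s+p}{p}A_{\epsilon'}(s)\,\psi^\sharp(s)\,U_{\epsilon'+p}(s+p).$$
By (5.4) and the choice of $\psi$, the only possible pole of this function is $s_1$. For $p=J$ the pole is present, because the zeros of the binomial factor are simple and satisfy $s+J\in\{0,\dots,J-1\}$. Lemma 5.1 now gives $W_p(R)=R^{s_1}\pi_p(\log R)$ for small $R$, with polynomials $\pi_p$ and $\pi_J\ne0$.

Let $x\to0$ in $E_N\setminus\{0\}$ and take $R=|x|^{1-\eta}$. In the sum in (5.6), the term with the least $p$ for which $\pi_p\ne0$ dominates, and this $p$ is at most $J$. From (5.3) and (5.6) we obtain
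$$c\,|x|^{\eta J+(1-\eta)\operatorname{Re}s_0}\le C|x|^{(1-\eta)k}+C|x|^{\eta K}$$
with $c>0$. This contradicts (5.5).

*Step 3: conclusion.* By Step 2 and Lemma 5.1, $u$ is a polynomial of degree less than $k$ on each side of $0$, near $0$. If the two polynomials differ, then
$$u(t)=P(t)+\sum_{j=j_0}^{k-1}\alpha_jt_+^j$$
near $0$, with $P\in\mathcal P$, $\alpha_{j_0}\ne0$, and $j_0\ge1$ by continuity. Replace $h$ by $|x|h$ in (5.3), divide by $|x|^{j_0}$, and let $x\to0$ in $E_N$ with a fixed sign. We get
$$\sum_ia_i(\pm1+b_ih)_+^{j_0}=0\qquad\text{for all }h.$$
This is impossible, since the terms with $b_i\ne0$ are singular at distinct points. So $u$ is a polynomial near $0$, and $f=u+o(|t|^k)$.

*Proof of (ii).* Let (5.2) fail for $\epsilon$. For every $j\ge1$ we first construct a smooth function $\Psi_j$ of some period $\Lambda_j\ge2$, and a number $\kappa_j\in(0,1/2)$, such that $\Psi_j(1)=1$, $\Psi_j=0$ on $[-2\kappa_j,2\kappa_j]$, and
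$$|\Delta\Psi_j(x;h)|\le2^{-j}|h|^k\qquad(|x|\le\kappa_j,\ h\in\mathbb R).\tag{5.7}$$
Take $w\in C_c^\infty(\mathbb R)$ with $0\le w\le1$ and $w(0)=1$. Put $\psi(0)=0$ and
$$\psi(t)=(\operatorname{sgn}t)^\epsilon|t|^k\cos(\tau\log|t|)\,w\big(T^{-1}\log|t|\big),\qquad t\neq0.$$
Then $|\Delta\psi(0;h)|\le(|A_\epsilon(k+i\tau)|+C/T)|h|^k$, which is at most $2^{-j-1}|h|^k$ for suitable $\tau$ and $T$.

The function $\psi$ vanishes near $0$, so $\Delta\psi(x;h)=0$ when $x$ and $h$ are small. It is also uniformly continuous. Hence it satisfies (5.7) for a small $\kappa_j$. Let $\Psi_j$ be its periodization with a sufficiently large period. For large $|h|$, inequality (5.7) follows from $\sup|\Psi_j|=\sup|\psi|$. For the remaining $h$, only the original copy of $\psi$ is involved.

Now let $1=r_0>r_1>\cdots$ decrease rapidly, and put
$$f(t)=\sum_{j\ge1}r_j^k\Psi_j(t/r_j).$$
For sufficiently rapid decrease, the series converges in $C^{k-1}$. Starting from $[0,1]$, keep at stage $j$ those intervals $r_j[l\Lambda_j-\kappa_j,l\Lambda_j+\kappa_j]$, $l\in\mathbb Z$, that lie in an interval kept at stage $j-1$. This defines a Cantor set $K$.

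Each interval of stage $j-1$ contains at least $m_j\ge2$ intervals of stage $j$, separated by gaps of length at least $r_j$. Here $m_j\ge c_jr_{j-1}/r_j$, with $c_j>0$ independent of the sequence $(r_i)$. The standard bound for such constructions [5, Example 4.6] is
$$\dim_HK\ge\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_jr_j)}.$$
It gives $\dim_HK=1$ when $(r_j)$ decreases rapidly enough.

Let $x\in K$. The contribution of the $j$th term to $\Delta f(x;h)$ vanishes for small $h$, and is always at most $2^{-j}|h|^k$ in modulus. Hence $\Delta f(x;h)/h^k\to0$. Since $f=0$ on the perfect set $K$, Peano differentiability at $x$ would force $f(x+h)=o(|h|^k)$.

Let $r_jl\Lambda_j$ be the center of the interval of stage $j$ containing $x$, and put $y_j=r_j(l\Lambda_j+1)$. Then $|y_j-x|\le2r_j$. For rapidly decreasing $(r_j)$, the terms with index less than $j$ vanish at $y_j$, and those with index greater than $j$ contribute at most $r_j^k/2$ in modulus. Thus $f(y_j)\ge r_j^k/2$, and $x\in\mathcal E(f)$. □

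*Example 5.3.* For the difference of Example 1.1, $A_\epsilon(s)=2^{s+1}-3$. For the second forward difference, $A_\epsilon(s)=2^s-2$. Both satisfy (5.2), so their exceptional sets are countable for continuous functions.

For the symmetric difference of any order $k$, the function $A_{k+1}$ vanishes identically. For the third forward difference,
$$A_\epsilon(3+i\tau)=27\cdot3^{i\tau}-24\cdot2^{i\tau}+3,$$
and Kronecker's theorem lets $2^{i\tau}$ and $3^{i\tau}$ approach $-1$ simultaneously. In these cases the σ-porous set of Corollary 4.3 can have Hausdorff dimension one.

## 6. Set-constrained optimization problems

Let $k=2$, let the nodes be rational, and let $f:\Omega\to\mathbb R^n$ be continuous. Consider the problem
$$\min_{x\in X}f(x),\tag{6.1}$$
where $X\subset\Omega$ and $\mathbb R^n$ is ordered by a pointed closed convex cone $\mathcal C$ with nonempty interior.

A point $x_0\in X$ is a *local minimum point* if $f(x)-f(x_0)\notin-\mathcal C\setminus\{0\}$ for all $x\in X$ near $x_0$. It is a *local weak minimum point* if the same holds with $-\operatorname{int}\mathcal C$. We write $d\in T(X,x_0)$ if $x_0+t_jd_j\in X$ for some $t_j\downarrow0$ and $d_j\to d$. We write $d\in WF(X,x_0)$ if one can take $d_j=d$.

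Assume that $x_0\in X\setminus S$ and that $f$ is Riemann bounded at $x_0$, where $S$ is the set of Theorem 4.2. This set depends on $f$ and $\Delta$, but not on $X$ or $\mathcal C$. By Theorem 4.2(i), the Fréchet derivative $\nabla f(x_0)$ exists. The arguments of [10] then apply without $C^{1,1}$ regularity.

**COROLLARY 6.1** (necessary optimality condition). *Under these assumptions, let $x_0$ be a local weak minimum point. If $d\in WF(X,x_0)$ and $\nabla f(x_0)d\in-\mathcal C$, then $f_R^{(2)}(x_0;d)\not\subset-\operatorname{int}\mathcal C$.*

*Proof.* Otherwise (4.1) gives $f_P^{(2)}(x_0;d)\subset-\operatorname{int}\mathcal C$. The bounded quotient (2.1) then lies in $-\operatorname{int}\mathcal C$ for all small $t$, and so does $f(x_0+td)-f(x_0)$. This contradicts weak minimality. □

**COROLLARY 6.2** (sufficient optimality condition). *Under the same assumptions on $f$ and $x_0$, suppose that for every nonzero $d\in T(X,x_0)$ with $\nabla f(x_0)d\in-\mathcal C$ there is $\zeta\in\mathbb R^n$, nonnegative on $\mathcal C$, such that*
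$$\zeta\cdot\nabla f(x_0)(x-x_0)\ge0\ \text{ for }x\in X\text{ near }x_0,\qquad\zeta\cdot l>0\ \text{ for all }l\in f_R^{(2)}(x_0;d).$$
*Then $x_0$ is a local minimum point.*

*Proof.* Otherwise there are $x_j=x_0+t_jd_j\in X$, with $t_j\downarrow0$ and unit vectors $d_j\to d$, such that $f(x_j)-f(x_0)\in-\mathcal C$. Then $\nabla f(x_0)d\in-\mathcal C$. Let $\zeta$ correspond to $d$. By Theorem 4.2(i) and (ii), a subsequence of
$$2\,\frac{f(x_j)-f(x_0)-t_j\nabla f(x_0)d_j}{t_j^2}$$
converges to some $l\in f_P^{(2)}(x_0;d)$, and $\zeta\cdot l\le0$. This contradicts (4.1). □

*Example 6.3.* The set $S$ cannot be omitted, even for $C^{1,1}$ data. Take the second symmetric difference and $f(t)=t^2-2t|t|$. Then $f'(0)=0$ and $f_R^{(2)}(0;d)=\{2d^2\}$, but $0$ is not a local minimum point on $\mathbb R$.
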